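# Almost-linear-time posterior sampling for spatial extremes drawn from a compactly supported max-id model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical max-infinitely divisible (max-id) models describe spatial extremes flexibly, but their likelihoods and latent posteriors are regarded as intractable in high dimensions. We study the tilted positive-stable model behind the extremes variational autoencoder (XVAE) of Zhang, Ma, Wikle and Huser. We assume basis functions of bounded range and overlap, sites of bounded density, and data drawn from the model. For every known parameter value, we prove that the joint posterior of all latent variables given $n$ sites can be sampled in $n^{1+o(1)}$ operations, with expected total variation error below any prescribed power of $1/n$. The full likelihood can be evaluated to any fixed relative accuracy and confidence in $n^{2+o(1)}$ operations. Neither stationarity nor weak local dependence is required. The key is an exponential screening theorem derived from self-decomposability. For arbitrary data, approximating the likelihood is NP-hard in the same class. On periodic designs with overlapping supports, every encoder with independent coordinates has total variation error tending to one. The bounds are asymptotic and their constants are large.

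## 1 Introduction

An emulator of a spatial field should turn one observed field into an ensemble of plausible ones. In a hierarchical model, one draws the latent variables from their posterior and then draws new data given them. For spatial extremes the first step is the obstacle. The latent variables are numerous and heavy-tailed, and they compete to explain the same large observations.

Zhang et al. (2023) addressed this with the XVAE. It combines a nonstationary max-id model, which allows both asymptotic dependence and asymptotic independence, with a neural encoder that replaces the posterior by a product of Gaussian laws. The method scales to more than 16,000 sites, but has no bound on its distance from exact inference. We ask whether speed has to cost accuracy in this model. For data drawn from the model, on designs with bounded local complexity, we show that asymptotically it does not.

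We make three contributions.

1. We prove that the posterior is exponentially local on average, for all weights and tilting parameters (Theorem 3.3).
2. For known parameters, we construct an encoder that reproduces the *joint* latent posterior, in expected total variation, in almost linear time (Theorem 3.4). This is the main result.
3. We approximate the full likelihood in almost quadratic time, with an error bound that carries over to the posterior of unknown parameters (Theorem 3.6).

To our knowledge, no polynomial-time guarantee was known for either computational task in this model in two or more dimensions.

Section 2 reviews earlier work. Section 3 states the model and the results, and Section 4 gives two lower bounds. Section 5 concludes. All proofs are in Appendix A.

## 2 Background

### 2.1 Inference for spatial extremes

The density of a max-id vector is a sum over all partitions of the sites. Direct evaluation is limited to very small dimensions (Castruccio et al., 2016), and stochastic algorithms have reached about twenty sites for the Brown–Resnick model (Huser et al., 2019). Larger problems use pairwise likelihoods (Padoan et al., 2010) or the approximation of Vecchia (1988), studied for extremes by Huser et al. (2022). The hierarchical models of Reich and Shaby (2012) and Bopp et al. (2021) are fitted by Markov chain Monte Carlo, for which we know of no mixing bound.

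The closest result in this literature is due to Wang and Stoev (2011). For noiseless max-linear models, they related conditional sampling to the NP-hard set covering problem, and showed that it decomposes almost surely for data from the model. That decomposition uses exact equalities between observations and weighted factors. Such equalities disappear under the Fréchet noise considered here.

Mixing bounds for max-id fields (Dombry and Éyi-Minko, 2012) concern unconditional dependence. We need decay of *conditional* dependence, known in kriging as screening (Stein, 2011). Exact conditional independence forces independence for max-stable laws with positive continuous densities (Papastathopoulos and Strokorb, 2016), so the decay can only be approximate.

### 2.2 Sampling from spatial mixing

Strong spatial mixing under all boundary conditions gives linear-time samplers on lattices (Feng et al., 2022). For the random field Ising model, El Alaoui et al. (2023) obtain almost linear sampling time from mixing in expectation over the disorder, with the same exponent $1-1/d$ that appears below. Their condition maximizes over boundary conditions, and their model is monotone.

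Our posterior has no evident monotonicity, and we control only boundary conditions generated by the model itself. We therefore need a different sampler. It borrows the patch-by-patch construction of Brandão and Kastoryano (2019), the shifted grids of Hochbaum and Maass (1985), and Poisson race selection (Maddison, 2016; Li and El Gamal, 2018).

## 3 Methodology

### 3.1 The max-id model

Let $s_1,\dots,s_n\in\mathbb R^d$ be the sites and $\omega_{kj}\ge0$ the weight of knot $k$ at site $j$. The model of Zhang et al. (2023) is

$$X_j=\epsilon_j\Big(\sum_{k=1}^K a_{kj}Z_k\Big)^{\alpha_0},\qquad a_{kj}=\omega_{kj}^{1/\alpha}.\tag{1}$$

All $\epsilon_j$ and $Z_k$ are independent, with

$$\Pr(\epsilon_j\le x)=\exp\{-(x/\tau)^{-1/\alpha_0}\},\qquad \mathbb Ee^{-sZ_k}=\exp\{\gamma_k^\alpha-(\gamma_k+s)^\alpha\}.$$

Here $\alpha\in(0,1)$, $\alpha_0,\tau>0$ and $\gamma_k\ge0$. We write $Z_k\sim\mathrm{expPS}(\alpha,\gamma_k)$. Taking all $\gamma_k=0$ gives a Reich–Shaby max-stable model.

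Let $\mathcal C_j=\{k:\omega_{kj}>0\}$ and $\mathcal N_k=\{j:\omega_{kj}>0\}$. Distances are in the maximum norm.

**Assumption 1.** Each $\mathcal N_k$ is nonempty and has diameter at most 1. Each closed unit cube contains at most $\Delta$ sites, and $1\le|\mathcal C_j|\le\Delta$ for all $j$.

Assumption 1 is in force throughout. After a change of length unit, it covers Wendland bases of bounded radius whose knots and sites have bounded density. Positive weights may be arbitrarily small, and the $\gamma_k$ may vary arbitrarily. Constants $c,C$ depend only on $d$, $\Delta$ and a positive lower bound for $\alpha$, and may change between occurrences.

We count real arithmetic operations, elementary functions, and uniform, gamma and expPS variates at unit cost. The last can be generated in bounded expected time (Devroye, 2009). Weights are supplied as sparse lists.

Set $T_j=(X_j/\tau)^{-1/\alpha_0}$. Given $Z$, the $T_j$ are independent exponentials with rates $\sum_ka_{kj}Z_k$. We may therefore write

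$$T_j=\min_{k\in\mathcal C_j}\frac{E_{kj}}{a_{kj}Z_k}$$

with independent standard exponentials $E_{kj}$. Call the minimizing knot $\sigma_j$ the *label* of site $j$. On any set $A$ of sites, $(T_A,\sigma_A)$ has density

$$p_A(t,\sigma)=\prod_{j\in A}a_{\sigma_jj}\prod_k\mathbb E\big(Z_k^{m_k}e^{-b_kZ_k}\big),\tag{2}$$

where $m_k=\#\{j\in A:\sigma_j=k\}$ and $b_k=\sum_{j\in A}a_{kj}t_j$. A *record* is a collection $D=(T_A,\sigma_{A'})$ with $A'\subset A$. We write $\mathcal L$ for laws and $d_{\rm TV}$ for total variation distance.

**Proposition 3.1.** *Let $D=(T_A,\sigma_{A'})$ be a record.*

*(a) The restrictions of $(T,\sigma)$ to sets at mutual distances greater than 1 are independent.*

*(b) Let $U_1,\dots,U_m\subset A$ be at mutual distances greater than 1. Given $D$ and the labels in $A\setminus\bigcup_iU_i$, the $\sigma_{U_i}$ are independent. The law of $\sigma_{U_i}$ involves only the sites of $A$ within distance 1 of $U_i$.*

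*(c) If $A$ lies in a cube of side $h\ge1$, then $h^C\exp(Ch^{d-1})$ operations suffice to sample $\mathcal L(\sigma_A\mid D)$, or to compute the conditional probability of prescribed labels on a subset of $A$.*

*(d) Given $(T,\sigma)$ at all sites, the $Z_k$ are independent, and $Z_k$ can be drawn from the variables on $\mathcal N_k$ in $C$ operations.*

By (d), it suffices to sample the labels.

#### 3.1.1 Conditional dependence properties

Finite-range dependence alone does not make a posterior local. For example, take independent fair signs on a line and observe the products of neighbors. One distant sign then determines every other. The next result excludes such behavior in model (1).

**Proposition 3.2.** *Let $u_j>0$ satisfy $\min_{\mathcal N_k}u\ge(1-\alpha/\Delta)\max_{\mathcal N_k}u$ for every $k$. There is a field $(T',\sigma')$, independent of $(T,\sigma)$ and with $T'_j\in(0,\infty]$, such that*

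$$(T_j^*,\sigma_j^*)=\begin{cases}(e^{u_j}T_j,\sigma_j),&e^{u_j}T_j<T_j',\\(T_j',\sigma_j'),&\text{otherwise,}\end{cases}$$

*has the same joint law as $(T,\sigma)$. At site $j$, the first case has probability between $e^{-u_j}$ and $e^{-\alpha u_j}$.*

For constant $u$, the decomposition is the classical self-decomposability of tilted stable laws (Sato, 1999). The useful feature is that $u$ may grow exponentially with distance. We can thus keep the field almost intact near one site and replace it entirely far away, without looking at the distant values.

**Theorem 3.3 (screening).** *Let $B$ be a set of sites and $r\ge0$. Suppose that two records $D,\widetilde D$ both contain $T_B$, and list the same variables at all sites within distance $r$ of $B$. Then*

$$\mathbb E\,d_{\rm TV}\{\mathcal L(\sigma_B\mid D),\mathcal L(\sigma_B\mid\widetilde D)\}\le C|B|\,e^{-\alpha r/(4\Delta)}.$$

The proofs of these three results are in Sections A.1–A.3.

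### 3.2 An accurate encoder in almost linear time

For $x\ge16$, put

$$\Lambda(x)=\exp\{C(\log x)^{1-1/d}(\log\log x)^d\}=x^{o(1)}.$$

**Theorem 3.4.** *Let $X$ follow (1) under Assumption 1, with known parameters, and let $0<\varepsilon\le1/16$. There is a randomized algorithm that uses at most $n\Lambda(n/\varepsilon)$ operations and whose output law $q(\cdot\mid X)$ satisfies*

$$\mathbb E\,d_{\rm TV}\{q(\cdot\mid X),\mathcal L(Z_1,\dots,Z_K\mid X)\}\le\varepsilon.$$

*Its draw of $Z_k$ uses only observations within distance $C\log(n/\varepsilon)$ of $\mathcal N_k$.*

The same error bound holds for any ensemble of fields simulated from the drawn $Z$, because a Markov kernel cannot increase total variation distance.

**Remark 1.** The cost remains $n^{1+o(1)}$ when $\varepsilon=n^{-b}$ for any fixed $b$. The guarantee therefore extends to data whose density relative to the model is bounded by a power of $n$.

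Theorem 3.3 reduces the problem to windows of radius $C\log n$. Applying Proposition 3.1(c) to a whole window would cost $\exp\{C(\log n)^{d-1}\}$, already a large power of $n$ in the plane. The next result removes this cost.

**Proposition 3.5.** *Let $\ell\ge C$, let $W$ contain at most $\ell^{2d}$ sites, and let $D=(T_W,\sigma_{W'})$ be a record. Then $\mathcal L(\sigma_W\mid D)$ can be sampled with expected total variation error $Ce^{-\ell}$ in $\exp\{C\ell^{1-1/d}(\log\ell)^d\}$ operations.*

The sampler guesses the labels on a sparse grid from local information, and fills the boxes between the grid lines exactly. Atypical data can spoil the guesses on one grid. We show that, except with probability $Ce^{-\ell}$, they cannot badly spoil all its shifts. A selection step then corrects the remaining bias. See Sections A.4 and A.5.

### 3.3 The full likelihood and unknown parameters

Let $p$ denote the density of $X$.

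**Theorem 3.6.** *Under Assumption 1, for each parameter value and $0<\varepsilon\le1/16$, there is a random probability density $\widehat p$, determined by a seed independent of $X$, such that*

$$\mathbb E\int|\widehat p(x)-p(x)|\,dx\le\varepsilon.$$

*Evaluating $\widehat p(x)$ takes at most $n^2\varepsilon^{-2}\Lambda(n/\varepsilon)$ operations. In particular, if $X\sim p$, then $\Pr\{|\widehat p(X)/p(X)-1|>\delta\}\le\varepsilon/\delta$.*

**Corollary 3.6.1.** *Draw $\theta=(\alpha_0,\tau,\alpha,\gamma_1,\dots,\gamma_K)$ from any prior under which $\alpha$ is bounded away from zero, and draw $X$ from (1). Replacing $p_\theta$ by $\widehat p_\theta$ in Bayes' formula changes the posterior of $\theta$ by at most $\varepsilon$ in expected total variation. If the prior is supported on $G$ points, then $\mathcal L(\theta,Z\mid X)$ can be sampled with expected error $2\varepsilon$ in $Gn^2\varepsilon^{-2}\Lambda(n/\varepsilon)$ operations.*

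Both results are proved in Section A.6.

## 4 Limits of fast inference

Some restriction on the data is necessary.

**Proposition 4.1.** *Take $d=2$, $\alpha=1/2$, $\alpha_0=\tau=1$, $\gamma_k\equiv0$ and a sufficiently large fixed $\Delta$. Unless $\mathrm{NP}\subset\mathrm{BPP}$, no randomized polynomial-time algorithm does either of the following for all rational designs satisfying Assumption 1 and all positive rational data:*

*(a) approximate $p(x)$ within a factor of 2, with probability at least $2/3$;*

*(b) sample $\mathcal L(\sigma\mid X=x)$ within total variation distance $1/4$.*

A posterior draw of $Z$ immediately gives one of $\sigma$. The reduction follows the covering idea of Wang and Stoev (2011). Sontag and Roy (2011) use a related idea for topic models.

An accurate encoder must also retain dependence between knots. The Gaussian encoder of the XVAE has independent coordinates given the data.

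**Proposition 4.2.** *Suppose there are $m$ pairs of knots, each pair sharing a site, and that the sets $S_1,\dots,S_m$ of sites covered by the pairs are at mutual distances greater than 1. Suppose that the restrictions of the model to the $S_i$ belong, up to relabeling, to a fixed finite list. Then there is $c'>0$, depending only on the list, such that every encoder of the form $q(\cdot\mid x)=\bigotimes_kq_k(\cdot\mid x)$ satisfies*

$$\mathbb E\,d_{\rm TV}\{q(\cdot\mid X),\mathcal L(Z\mid X)\}\ge1-e^{-c'm}.$$

For a periodic design with overlapping supports and periodic $\gamma_k$, observed on growing cubes, $m$ can be taken proportional to $n$. The statement concerns the joint posterior, and does not preclude accurate low-dimensional summaries. Both propositions are proved in Section A.7.

## 5 Concluding remarks

Under Assumption 1, inference in model (1) is hard in the worst case but fast on the model's own data, whatever the extremal dependence class. The sampler of Proposition 3.5 uses only the local factorization (2), Proposition 3.1(a)–(c) and screening, so it may be useful for other hidden random fields.

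Our constants grow rapidly with $\Delta/\alpha$, and we do not claim that the algorithm competes with the XVAE on current datasets. The results do not cover Gaussian basis functions, increasingly dense sites, or general misspecification. We also do not know whether the likelihood can be approximated in almost linear time.

## References

Bopp, G. P., Shaby, B. A. and Huser, R. (2021). A hierarchical max-infinitely divisible spatial model for extreme precipitation. *J. Amer. Statist. Assoc.* 116.

Brandão, F. G. S. L. and Kastoryano, M. J. (2019). Finite correlation length implies efficient preparation of quantum thermal states. *Comm. Math. Phys.* 365.

Castruccio, S., Huser, R. and Genton, M. G. (2016). High-order composite likelihood inference for max-stable distributions and processes. *J. Comput. Graph. Statist.* 25.

Devroye, L. (2009). Random variate generation for exponentially and polynomially tilted stable distributions. *ACM Trans. Model. Comput. Simul.* 19.

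Dombry, C. and Éyi-Minko, F. (2012). Strong mixing properties of max-infinitely divisible random fields. arXiv:1201.4645.

El Alaoui, A., Eldan, R., Gheissari, R. and Piana, A. (2023). Fast relaxation of the random field Ising dynamics. arXiv:2311.06171.

Feng, W., Guo, H. and Yin, Y. (2022). Perfect sampling from spatial mixing. *Random Structures Algorithms* 61.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20.

Garey, M. R., Johnson, D. S. and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1.

Hochbaum, D. S. and Maass, W. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32.

Huser, R., Dombry, C., Ribatet, M. and Genton, M. G. (2019). Full likelihood inference for max-stable data. *Stat* 8.

Huser, R., Stein, M. L. and Zhong, P. (2022). Vecchia likelihood approximation for accurate and fast inference in intractable spatial extremes models. arXiv:2203.05626.

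James, L. F., Lijoi, A. and Prünster, I. (2009). Posterior analysis for normalized random measures with independent increments. *Scand. J. Statist.* 36.

Li, C. T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inform. Theory* 64.

Maddison, C. J. (2016). A Poisson process model for Monte Carlo. In *Perturbations, Optimization, and Statistics*. MIT Press.

Padoan, S. A., Ribatet, M. and Sisson, S. A. (2010). Likelihood-based inference for max-stable processes. *J. Amer. Statist. Assoc.* 105.

Papastathopoulos, I. and Strokorb, K. (2016). Conditional independence among max-stable laws. *Statist. Probab. Lett.* 108.

Reich, B. J. and Shaby, B. A. (2012). A hierarchical max-stable spatial model for extreme precipitation. *Ann. Appl. Stat.* 6.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

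Sontag, D. and Roy, D. M. (2011). Complexity of inference in latent Dirichlet allocation. *Adv. Neural Inf. Process. Syst.* 24.

Stein, M. L. (2011). When does the screening effect hold? *Ann. Statist.* 39.

Vecchia, A. V. (1988). Estimation and model identification for continuous spatial processes. *J. R. Stat. Soc. B* 50.

Wang, Y. and Stoev, S. A. (2011). Conditional sampling for spectrally discrete max-stable random fields. *Adv. Appl. Probab.* 43.

Zhang, L., Ma, X., Wikle, C. K. and Huser, R. (2023). Flexible and efficient emulation of spatial extremes processes via variational autoencoders. arXiv:2307.08079.

## A Technical details

For two laws $P,Q$ given by successive conditional kernels $P_j,Q_j$, coupling one coordinate at a time gives

$$d_{\rm TV}(P,Q)\le\sum_j\mathbb E_P\,d_{\rm TV}\{P_j(\cdot\mid\text{past}),Q_j(\cdot\mid\text{past})\}.\tag{A.1}$$

The past is drawn from $P$. This is what allows us to use bounds that hold only on average under the model.

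### A.1 Proof of Proposition 3.1

No $\mathcal N_k$ meets two sets at distance greater than 1. Such sets therefore use disjoint collections of the $Z_k$ and $E_{kj}$, which proves (a). The $k$th factor of (2) involves only sites in $\mathcal N_k$, which proves (b).

Let $c_m=\alpha\Gamma(m-\alpha)/\Gamma(1-\alpha)$ and $\beta=\gamma_k+b$. Differentiating the Laplace transform gives

$$\mathbb E(Z_k^me^{-bZ_k})=e^{\gamma_k^\alpha-\beta^\alpha}\sum_{\mathcal P}\prod_{I\in\mathcal P}c_{|I|}\beta^{\alpha-|I|},\tag{A.2}$$

where $\mathcal P$ runs over partitions of $\{1,\dots,m\}$. Since $m\le|\mathcal N_k|\le\Delta$, each factor of (2) costs $C$ operations.

For (c), cut the cube into slabs of thickness 1. Each slab has at most $\exp(Ch^{d-1})$ label configurations, and each factor involves at most two consecutive slabs. The forward–backward recursion applies.

For (d), the conditional law of $Z_k$ is its prior tilted by $z^{m_k}e^{-b_kz}$, independently over $k$. Its Laplace transform is the ratio of (A.2) at $b_k+s$ and at $b_k$. To sample it, choose $\mathcal P$ in proportion to its term in (A.2). Then add an $\mathrm{expPS}(\alpha,\beta)$ variable and an independent gamma variable with shape $m_k-\alpha|\mathcal P|$ and rate $\beta$, omitting the latter if $m_k=0$. This representation is standard; see James et al. (2009). ∎

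### A.2 Proof of Proposition 3.2

Write $Z_k$ as the sum of the points of a Poisson process with intensity $\alpha z^{-1-\alpha}e^{-\gamma_kz}/\Gamma(1-\alpha)$. Attach to each point $z$ independent exponential times $t_j$, $j\in\mathcal N_k$, with rates $a_{kj}z$. Given the points, the smallest time that knot $k$ produces at site $j$ is exponential with rate $a_{kj}Z_k$, independently over $(k,j)$. We may thus take $T_j$ to be the smallest time at $j$, and $\sigma_j$ its knot.

Put $m=|\mathcal N_k|$. Integrating out $z$, the time vectors of knot $k$ form a Poisson process on $(0,\infty)^{\mathcal N_k}$ with density

$$\lambda_k(t)=c_m\Big(\prod_ja_{kj}\Big)\Big(\gamma_k+\sum_ja_{kj}t_j\Big)^{\alpha-m}.$$

Multiply coordinate $j$ of every vector by $e^{u_j}$. Since $\alpha-m<0$, the new density satisfies

$$\lambda_k^u(t)=e^{-\sum_ju_j}\lambda_k\big((e^{-u_j}t_j)_j\big)\le\exp\Big\{-\sum_ju_j+(m-\alpha)\max_ju_j\Big\}\lambda_k(t)\le\lambda_k(t).$$

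The last step uses $\sum_ju_j\ge m(1-\alpha/\Delta)\max_ju_j$ and $m\le\Delta$.

Add independent Poisson processes with densities $\lambda_k-\lambda_k^u$, and let $(T',\sigma')$ be their smallest times and labels. The superposition has densities $\lambda_k$, so $(T^*,\sigma^*)$ has the law of $(T,\sigma)$.

At site $j$, all times together have intensity $\sum_{k\in\mathcal C_j}\alpha a_{kj}(\gamma_k+a_{kj}t)^{\alpha-1}$. The rescaled original times have intensity $e^{-u_j}\sum_{k\in\mathcal C_j}\alpha a_{kj}(\gamma_k+a_{kj}e^{-u_j}t)^{\alpha-1}$. The ratio of the second to the first lies in $[e^{-u_j},e^{-\alpha u_j}]$ for every $t$. Given all times at $j$, the smallest is an original one with probability equal to this ratio at its position. ∎

### A.3 Proof of Theorem 3.3

First let $B=\{i\}$, and let $D^\circ$ be the part of $D$ within distance $r$ of $s_i$. Put $\kappa=\alpha/\Delta$ and

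$$u_j=\exp\{\kappa(|s_j-s_i|-r/2)\}.$$

Proposition 3.2 applies because $e^{-\kappa}\ge1-\kappa$. Call a site *inherited* if the first case of that proposition occurs there. Consider the event that $i$ is inherited and no site farther than $r$ from $s_i$ is inherited. Its complement has probability

$$\delta\le e^{-\kappa r/2}+\sum_{j:|s_j-s_i|>r}\exp\big(-\alpha e^{\kappa|s_j-s_i|/2}\big)\le Ce^{-\kappa r/2},$$

since the sites have bounded density.

Let $D^*$ be the record of $(T^*,\sigma^*)$ on the same index sets as $D$. On the event above,

$$\sigma_i^*=\sigma_i,\qquad D^*=F(D^\circ,T',\sigma'),$$

where $F$ applies the rule of Proposition 3.2 within distance $r$ and copies $(T',\sigma')$ elsewhere. The map $F$ is well defined because a record contains $T_j$ whenever it contains $\sigma_j$.

Let $V,V^*\in\mathbb R^{\mathcal C_i}$ be the indicator vectors of $\sigma_i,\sigma_i^*$. Put $\mu(D)=\mathbb E(V\mid D)$ and $\mu^\circ=\mathbb E(V\mid D^\circ)$. By independence, $\mu^\circ$ is also the best mean-square predictor of $V$ from $(D^\circ,T',\sigma')$. Squared distances between probability vectors are at most 2, so

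$$\begin{aligned}\mathbb E\|V-\mu^\circ\|_2^2&\le\mathbb E\|V-\mu(F(D^\circ,T',\sigma'))\|_2^2\\&\le\mathbb E\|V^*-\mu(D^*)\|_2^2+2\delta=\mathbb E\|V-\mu(D)\|_2^2+2\delta.\end{aligned}$$

By orthogonality, $\mathbb E\|\mu(D)-\mu^\circ\|_2^2\le2\delta$. Since $|\mathcal C_i|\le\Delta$, the expected total variation distance is at most $Ce^{-\kappa r/4}$. The record $\widetilde D$ has the same part $D^\circ$, so the triangle inequality settles the case $B=\{i\}$.

For general $B$, reveal its labels one at a time in both records and apply (A.1). ∎

### A.4 Proof of Proposition 3.5

Write $P=\mathcal L(\sigma_W\mid D)$. We consider only label configurations consistent with $D$. By (2), all have positive probability. Set

$$\eta=\ell^{-2d},\qquad L=\lceil C_1\log\ell\rceil\ge4,\qquad M=\lceil\ell^{1/d}\rceil,$$

where $C_1$ is a large constant chosen in Step 3.

**Step 1: the proposal.** For $z\in\mathbb Z^d$, let the *cell* $B_z$ consist of the sites of $W$ in $Lz+[0,L)^d$. Let $U_z=\bigcup_{|z'-z|\le1}B_{z'}$. Give $z$ the color $z\bmod4$, and order the $4^d$ colors. Sets $U_z$ of the same color are at distance at least $L$ from one another.

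For $o=0,\dots,M-1$, define the *grid*

$$G_o=\{z:z_i\equiv3o\pmod{3M}\text{ for some }i\}.$$

Among three consecutive integers exactly one is a multiple of 3. Hence

$$\text{each block }\{z':|z'-z|\le1\}\text{ meets at most }d\text{ of the grids.}\tag{A.3}$$

For $z\in G_o$, let $H_{o,z}$ consist of the sites of $U_z$ that lie in cells of $G_o$ of an earlier color than $z$. Define

$$\begin{aligned}\pi_{o,z}&=\mathcal L(\sigma_{B_z}\mid D,\sigma_{H_{o,z}},\sigma_{W\setminus U_z}),\\ q^\circ_{o,z}&=\mathcal L(\sigma_{B_z}\mid T_{U_z},\sigma_{W'\cap U_z},\sigma_{H_{o,z}}),\\ q_{o,z}&=(1-\eta)q^\circ_{o,z}+\eta\,\mathrm{Uniform}.\end{aligned}$$

The proposal $Q_o$ draws the cells of $G_o$ color by color from the $q_{o,z}$. It then draws the other labels from their exact conditional law given $D$ and the grid. Those labels lie in boxes of side at most $3ML$, which are conditionally independent by Proposition 3.1(b).

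Let $Q=M^{-1}\sum_oQ_o$. By Proposition 3.1(c), sampling from $Q$ or evaluating it takes at most

$$\ell^C\exp\{C(ML)^{d-1}\}\le\exp\{C\ell^{1-1/d}(\log\ell)^d\}\tag{A.4}$$

operations.

In Steps 2 and 3, $(T,\sigma)$ has its model law, and all mass functions are evaluated at the true labels. Write $\sigma_{o,g}$ for the labels in cells of $G_o$ of color $g$, and $\sigma_{o,<g}$ for those of earlier colors. Then

$$\frac P{Q_o}=\prod_gR_{o,g}\prod_{z\in G_o}\frac{\pi_{o,z}}{q_{o,z}},\qquad R_{o,g}=\frac{\Pr(\sigma_{o,g}\mid D,\sigma_{o,<g})}{\prod_{z\in G_o\text{ of color }g}\pi_{o,z}},\tag{A.5}$$

where empty cells contribute a factor of 1.

**Step 2: the nonlocal factors.** Fix $g$. Let $\mathcal F$ be generated by $D$ and the labels of $W$ outside all $U_z$ of color $g$. Given $\mathcal F$, the corresponding $\sigma_{U_z}$ are independent, by Proposition 3.1(b).

Given also $\sigma_{o,<g}$, the mass function of $\sigma_{o,g}$ is exactly the denominator of $R_{o,g}$. The numerator is another mass function on the same set. Thus $\mathbb E(R_{o,g}\mid\mathcal F)=1$.

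Outside $U_z$, the kernel $\pi_{o,z}$ uses only labels within distance 1 of $U_z$, and these are $\mathcal F$-measurable. So, given $\mathcal F$, the variable $R_{o,g}$ depends on $\sigma_{U_z}$ only if the block around $z$ meets $G_o$. By (A.3), each $\sigma_{U_z}$ enters at most $d$ of the $R_{o,g}$.

Finner's (1992) inequality states that if nonnegative functions $f_o$ depend on independent variables, and each variable enters at most $d$ of them, then $\mathbb E\prod_of_o^{1/d}\le\prod_o(\mathbb Ef_o)^{1/d}$. Applying it conditionally gives $\mathbb E\prod_oR_{o,g}^{1/d}\le1$. By Markov's inequality,

$$\Pr\Big(\sum_o\log R_{o,g}>d\ell\Big)\le e^{-\ell}.\tag{A.6}$$

**Step 3: the local factors.** Call a nonempty cell $z$ *bad* if $\pi_{o,z}>(1+\eta)q^\circ_{o,z}$ for some $o$ with $z\in G_o$. On configurations satisfying this inequality, $\pi_{o,z}\le2\eta^{-1}(\pi_{o,z}-q^\circ_{o,z})$. The records defining the two laws agree within distance $L$ of $B_z$. Theorem 3.3 and (A.3) therefore give

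$$\Pr(z\text{ is bad})\le C\eta^{-1}L^de^{-cL}\le\ell^{-2d}$$

when $C_1$ is large enough.

Whether $z$ is bad depends only on $(T,\sigma)$ within distance 1 of $U_z$. By Proposition 3.1(a), these events are independent for cells of one color. There are at most $\ell^{2d}$ nonempty cells, so the number $N_g$ of bad cells of color $g$ satisfies $\mathbb Ee^{N_g}\le e^{e-1}$. Hence $\Pr(N_g>\ell)\le e^{2-\ell}$.

For a cell that is not bad, $\log(\pi_{o,z}/q_{o,z})\le\log\{(1+\eta)/(1-\eta)\}\le3\eta$. For every cell, the uniform component gives

$$\log(\pi_{o,z}/q_{o,z})\le\log(1/\eta)+\Delta L^d\log\Delta\le C(\log\ell)^d.$$

Each cell belongs to at most $d$ grids. Combining these bounds with (A.5) and (A.6), we obtain

$$\sum_o\log(P/Q_o)\le C\ell(\log\ell)^d$$

with probability at least $1-Ce^{-\ell}$. The smallest of the $M$ summands is at most their average. Thus $w=P/Q\le M\min_oP/Q_o$ satisfies

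$$\Pr\{w(\sigma_W)>w_0\}\le Ce^{-\ell},\qquad w_0=\exp\{C\ell^{1-1/d}(\log\ell)^d\}.\tag{A.7}$$

**Step 4: selection.** Given $D$, draw $\sigma^1,\sigma^2,\dots$ independently from $Q$. Let $\Gamma_1<\Gamma_2<\cdots$ be an independent unit-rate Poisson process. The algorithm returns the $\sigma^i$ that minimizes $\Gamma_i/w(\sigma^i)$ over $i\le N=\lceil6\ell w_0\rceil$. It needs $w$ only up to a constant, so (2) and (A.4) give the claimed cost.

The points $(\sigma^i,\Gamma_i/w(\sigma^i))$, $i\ge1$, form a Poisson process with intensity $P\otimes\mathrm{Lebesgue}$. The minimizer $i^*$ over all $i$ therefore has $\sigma^{i^*}\sim P$, and the minimum $E$ is standard exponential.

If $i^*>N$, then $\Gamma_N<Ew(\sigma^{i^*})$. Averaging over $D$,

$$\Pr(i^*>N)\le\Pr\{w(\sigma^{i^*})>w_0\}+\Pr(E>\ell)+\Pr(\Gamma_N\le N/2)\le Ce^{-\ell}.$$

Here we used (A.7) and the Chernoff bound $\Pr(\Gamma_N\le N/2)\le(e^{1/2}/2)^N\le e^{-N/6}$. Outside this event the output equals the exact draw $\sigma^{i^*}$. ∎

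### A.5 Proof of Theorem 3.4

Take $\ell=\log(n/\varepsilon)+C_2$ and $r=4\Delta\ell/\alpha$. Let $W_j$ consist of the sites within distance $r$ of $s_j$. For large $C_2$, we have $|W_j|\le C\ell^d\le\ell^{2d}$.

Visit the sites in a fixed order. At site $j$, apply Proposition 3.5 to $T_{W_j}$ and the labels already drawn in $W_j$, and keep only the label at $j$.

Apply (A.1) with the true posterior as $P$. Restricting to $W_j$ costs $Ce^{-\ell}$ by Theorem 3.3, and the window sampler costs another $Ce^{-\ell}$. The total expected error is at most $Cne^{-\ell}$, which is at most $\varepsilon$ for large $C_2$.

Finally draw $Z$ by Proposition 3.1(d). This does not increase the error, and takes $CK\le C\Delta n$ operations. The windows can be found by sorting the sites into cubes, so the total cost is $n\Lambda(n/\varepsilon)$.

For the last assertion, tile space by cubes of side $r$, color them modulo 3, and order the sites by color. A draw uses earlier labels only from its own cube or from adjacent cubes of earlier colors. Any chain of dependencies thus visits at most $3^d$ cubes, and stays within distance $Cr$ of its start. ∎

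### A.6 Proofs of Theorem 3.6 and Corollary 3.6.1

We work with the density of $T$, since the change of variables is explicit and preserves total variation. Let $r=1+4\Delta\ell/\alpha$. Let $A_j$ and $B_j$ consist of the sites $i<j$ within distance $r$ and 1 of $s_j$, respectively.

For any $A$ with $B_j\subset A\subset\{1,\dots,j-1\}$, formula (2) shows that the density of $T_j$ given $(T_A,\sigma_A)$ is the same function $f_j(t_j\mid t_{B_j},\sigma_{B_j})$. It can be evaluated in $C$ operations. Therefore

$$p(t_j\mid t_A)=\sum_v\Pr(\sigma_{B_j}=v\mid t_A)\,f_j(t_j\mid t_{B_j},v),\tag{A.8}$$

with $J_j\le C$ terms. By Theorem 3.3 and (A.1), the Vecchia density $p^V=\prod_jp(t_j\mid t_{A_j})$ satisfies $d_{\rm TV}(p,p^V)\le Cne^{-\ell}$.

For each $j$, take $N$ independent exact draws from $\mathcal L(\sigma_{A_j}\mid t_{A_j})$, using the untruncated race of Section A.4. In (A.8) with $A=A_j$, replace each weight $\pi_v$ by

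$$\widetilde\pi_v=\frac{N_v+1}{N+J_j},$$

where $N_v$ counts the draws with $\sigma_{B_j}=v$. Let $\widetilde p$ be the product of the resulting conditional densities. Define $\widehat p$ in the same way, with the same seed, from the truncated races. The draws at step $j$ use only earlier coordinates of $t$, so both are probability densities for every seed.

For fixed $t$, the count $N_v$ is binomial, and $\mathbb E(N_v+1)^{-1}\le\{(N+1)\pi_v\}^{-1}$. Jensen's inequality gives

$$\mathbb E\,\mathrm{KL}(\pi\,\|\,\widetilde\pi)\le\log\sum_v\pi_v^2\,\mathbb E\widetilde\pi_v^{-1}\le\log\frac{N+J_j}{N+1}\le\frac CN.$$

Mixing over $v$ cannot increase Kullback–Leibler divergence. Its chain rule and Pinsker's inequality then give $\mathbb E\,d_{\rm TV}(p^V,\widetilde p)\le C\sqrt{n/N}$.

Let $\mathcal E$ be the seed-dependent set of $t$ for which some truncated race differs from its untruncated version. By Section A.4, $\mathbb E\int_{\mathcal E}p\le CnNe^{-\ell}$. Since $\widehat p=\widetilde p$ outside $\mathcal E$,

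$$d_{\rm TV}(\widetilde p,\widehat p)\le\int_{\mathcal E}\widetilde p\le\int_{\mathcal E}p+d_{\rm TV}(p,\widetilde p).$$

Altogether,

$$\mathbb E\int|\widehat p-p|\le C\big(\sqrt{n/N}+nNe^{-\ell}\big).$$

Take $N=\lceil C_3n/\varepsilon^2\rceil$ and $\ell=3\log(n/\varepsilon)+C_4$, with $C_3$ and then $C_4$ large. The error is at most $\varepsilon$, and the $nN$ window draws have the stated cost. The relative error bound follows from Markov's inequality. This proves the theorem.

For the corollary, let $\Pi$ be the prior. The joint laws $\Pi(d\theta)p_\theta(x)dx$ and $\Pi(d\theta)\widehat p_\theta(x)dx$ are within $\varepsilon/2$ in expected total variation. The expected distance between their conditional laws given $x$ is at most the distance between the joint laws plus that between their $x$-marginals, hence at most $\varepsilon$. For a finite prior, evaluate all $G$ approximate likelihoods, draw $\theta$, and apply Theorem 3.4. By (A.1), the two errors add. ∎

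### A.7 Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* Minimum vertex cover is NP-hard on graphs of maximum degree 3 (Garey et al., 1976). Take such a graph without isolated vertices. Place vertex $i$ at $(i,0)$, and route the $e$th edge $\{i,i'\}$ through $(i,e)$ and $(i',e)$.

Cut each route into an odd number of equal pieces, with lengths in $[1/4,1/2]$. Inserting $2h$ vertices into an edge raises the minimum cover size by exactly $h$. It therefore suffices to find the minimum cover size $v^*$ of the subdivided graph.

Make each vertex of that graph a knot. Make the midpoint of each piece a site, with weight $1/2$ on its two endpoints, and perturb coincident sites slightly. Each unit square meets boundedly many pieces, so Assumption 1 holds with an absolute constant $\Delta$.

Set every $T_j=t\le1$, so that $t/4\le b_k\le3t/4$. By (A.2), the $k$th factor of (2) is of order 1 if $m_k=0$, and of order $t^{1/2-m_k}$ otherwise. Hence

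$$p(t,\sigma)=e^{O(n)}\,t^{v(\sigma)/2-n},$$

where $v(\sigma)$ is the number of distinct labels. The labels used always form a vertex cover, and $\min_\sigma v(\sigma)=v^*$.

There are $2^n$ label vectors. For $t=2^{-C'n}$ with a large integer $C'$, the posterior gives probability at least $11/12$ to minimum covers. Also $\log p(t)=(v^*/2-n)\log t+O(n)$, so a factor-2 approximation determines $v^*$. The data have polynomial bit length and the Jacobian between $T$ and $X$ is explicit. Either algorithm would thus find $v^*$ with probability at least $2/3$. ∎

*Proof of Proposition 4.2.* Let $Z_{\rm out}$ collect the latent variables outside the $m$ pairs. Given $(X,Z_{\rm out})$, the pairs are independent, with positive densities $h_i$. For a pair $(k,k')$,

$$\frac{\partial^2\log h_i}{\partial z_k\,\partial z_{k'}}=-\sum_j\frac{a_{kj}a_{k'j}}{(\sum_la_{lj}z_l)^2}<0,$$

so $h_i$ is not a product.

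The integral operator with kernel $\sqrt{h_i}$ has Hilbert–Schmidt norm 1 and rank greater than 1. Its operator norm $\rho_i$ is therefore less than 1, and bounds the Hellinger affinity of $h_i$ with any product law.

The variable $\rho_i$ depends only on $X_{S_i}$ and the latent variables of knots covering $S_i$. The $\rho_i$ are thus independent. Since the list is finite, $\mathbb E\rho_i^2\le e^{-2c'}$ for some $c'>0$.

The quantity $1-d_{\rm TV}$ is at most the Hellinger affinity. Integrate first over the pairs, and then apply the Cauchy–Schwarz inequality in $Z_{\rm out}$. This gives

$$1-d_{\rm TV}\{q(\cdot\mid X),\mathcal L(Z\mid X)\}\le\Big\{\mathbb E\Big(\prod_i\rho_i^2\,\Big|\,X\Big)\Big\}^{1/2}.$$

By Jensen's inequality, the expectation of the right side is at most $e^{-c'm}$. ∎
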